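# Optimal Sketches for Uniform Sampling over Many-to-Many and Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos, Bessa, Chirigati, Musco and Freire proved that two tables with unique join keys can be sketched separately so that the sketches yield a uniform random sample of their join. We remove both restrictions, unique keys and two tables, and determine the space needed to do so.

Fix any connected natural join, acyclic or cyclic, and a fractional edge cover with rational weights $x_e\in(0,1)$. Suppose that the join size is at least a $\kappa$ fraction of the corresponding Hölder (AGM) bound. We construct sketches, one per table and computed without access to the other tables, that yield $s$ independent uniform rows of the join up to total variation distance $\delta$. The sketch of table $e$ holds
$$O\!\left(\delta\left(\frac{s}{\kappa\delta}\right)^{1/x_e}\right)$$
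rows, however large the tables are. We prove a matching lower bound for every such query, cover and table, and it applies to arbitrary encodings. The weights $x_e=1/2$ are always admissible and give the bound $\Theta(s^2/(\kappa^2\delta))$.

## 1 Introduction

A dataset search engine must often assess a join that it cannot afford to compute. One solution is to store a small sketch of each table at indexing time and to combine the sketches when a query arrives. It is especially useful if the result is a uniform sample of the join, since the statistic of interest can then be chosen later.

The Correlation Sketches of Santos et al. [22] have this property. Each table keeps the keys with the smallest hash values, and the main theorem of [22] states that the joined sketches form a uniform sample of the joined table. The theorem concerns two tables with one row per key, so repeated keys must first be aggregated. This excludes the following tasks.

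*Example 1: Repeated Keys.* A table of job postings and a table of rental listings each have many rows per zip code. An analyst wants the rank correlation between salary and rent over all pairs of a job and an apartment in the same zip code. Averaging within each zip code answers a different question. It removes the variation inside a zip code and gives small and large zip codes equal weight.

*Example 2: Several Tables.* Three tables record customers' ratings of products, product prices at stores, and customers' visits to stores. To relate a rating to the prices that the customer could have seen, one must join all three. The join is cyclic, and no column is common to all of its tables.

Later sketches improve the estimation of sums over a join [4, 8, 13], but they do not return independent uniform rows. Algorithms that return such rows for general joins [7, 9, 17] query indexes over the full tables. We ask whether separately built sketches suffice.

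**Definition 1 (Join Sampling from Sketches).** Each table is compressed using only its own contents and randomness, part of which is shared among the tables. From the sketches and the shared randomness, a decoder must produce $s$ rows whose joint distribution is within total variation distance $\delta$ of $s$ independent uniform rows of the join.

**Our Approach: Simulating an Index-Based Sampler.** The sampler of Kim et al. [17] chooses a join row one attribute at a time, and each choice determines what it next asks of the tables. A sketch cannot answer such adaptive questions. We drive the choices with shared hash functions, so that each table can list in advance the rows that a successful run is likely to need. A moment inequality shows that short lists suffice for almost all rows of the join. It also shows that each such row brings at most one table close to its space budget. We use the spare budget of the other tables to avoid logarithmic factors.

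**Contributions.** Our bounds depend on the *density* $\kappa$ of the join, defined in Section 2.1. For two tables with $x=(1/2,1/2)$, it is the cosine similarity of the key frequency vectors.

- For two tables, we give a fixed-size sketch whose only parameter is its size. It is exactly uniform on unique keys, as in [22]. On arbitrary keys, $s(s+1)/(\kappa^2\delta)$ rows suffice (Theorem 1).
- Our main result covers every connected natural join, with $O(\delta(s/(\kappa\delta))^{1/x_e})$ rows from table $e$ (Theorem 2).
- We show that this size is optimal up to a constant factor, jointly in $s$, $\kappa$ and $\delta$, even if the decoder is given all the other tables in full (Theorem 3).

To our knowledge, these are the first separately built sketches that yield independent uniform rows of general joins in space depending only on $s$, $\kappa$, $\delta$ and the query. The proofs are in the appendix.

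## 2 Preliminaries

### 2.1 Joins and Their Density

A query joins tables $\mathcal T_1,\dots,\mathcal T_m$, with $m\ge2$, on attributes $1,\dots,d$. Table $e$ has a nonempty set $V_e$ of join attributes, and $E_v=\{e:v\in V_e\}$ is the set of tables containing attribute $v$. A column that occurs in only one table is *payload* and is not counted as a join attribute. Thus $|E_v|\ge2$. We assume that the hypergraph with edges $V_e$ is connected, since the factors of a Cartesian product can be sampled separately.

The *key* of a row of $\mathcal T_e$ is its projection on $V_e$, and $f_e(a)$ is the number of rows with key $a$. A *join key* is a tuple $t=(t_1,\dots,t_d)$ whose projection $t[e]$ on $V_e$ satisfies $f_e(t[e])>0$ for all $e$. The join $J$ has $\prod_e f_e(t[e])$ rows with join key $t$. We always assume that $J$ is nonempty.

A *cover* is a vector of rational numbers $x_e\in(0,1)$ with $\sum_{e\in E_v}x_e\ge1$ for every $v$. The generalized Hölder inequality [11, 12] gives
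$$|J|\le B_x:=\prod_{e=1}^m\Big(\sum_a f_e(a)^{1/x_e}\Big)^{x_e}.$$
The *density* of the join is $|J|/B_x$. When no table repeats a key, $B_x=\prod_e|\mathcal T_e|^{x_e}$ is the bound of Atserias, Grohe and Marx (AGM) for the cover $x$ [3]. Since $|E_v|\ge2$, the vector $x\equiv1/2$ is a cover of every query, and for it $B_x=\prod_e\|f_e\|_2$.

### 2.2 Coordinated Sampling

As in [22], we assume fully random hash functions that are available to all parties and are not charged to the sketches.

**Exponential Races.** Let $\pi$ be a distribution with finite support, and let the values $h(b)$ be independent exponential variables with mean one. The *winner* is the element $b$ of the support that minimizes $h(b)/\pi(b)$. It is almost surely unique. If $\pi(b)=q>0$, then
$$\Pr[b\text{ wins and }h(b)\le z]=\int_0^z e^{-y}e^{-y(1-q)/q}\,dy=q\,(1-e^{-z/q}).\tag{1}$$

**Poisson Orders.** Give each key $a$ an independent rate-one Poisson process with arrival times $\Gamma_{a,1}<\Gamma_{a,2}<\cdots$. For a distribution $P$ on keys, the *$P$-order* lists the pairs $(a,i)$ with $P(a)>0$ by increasing $\Gamma_{a,i}/P(a)$.

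**Lemma 1 (Li and Anantharam [19, Definition 2 and Lemma 3]).** *The keys in the $P$-order are independent draws from $P$, and they are independent of the sorted values $\Gamma_{a,i}/P(a)$. Let $Q$ be another distribution. Given that the $j$-th pair in the $P$-order has key $a$, where $Q(a)>0$, the probability that this pair is not among the first $n$ in the $Q$-order is at most $jP(a)/(nQ(a))$.*

## 3 Sampling a Join from Sketches

**Definition 2 (Sampler).** Fix a query and a cover. An *$(s,\delta,\kappa)$-sampler* consists of sketching procedures and a decoder that satisfy Definition 1 on every database whose join has density at least $\kappa$. A *record* is one row of a table together with a constant number of auxiliary numbers.

**Limitations of Key Sampling.** Suppose that two tables have the same $N+1$ keys. In each table, one common key occurs $\sqrt N$ times and the others occur once. The density for $x\equiv1/2$ is one, and the frequent key accounts for half of the join. Yet the $n$ keys with smallest hash values include it with probability only $n/(N+1)$. The choice of keys must therefore depend on their frequencies. The correct weight of a key is $f_1(a)f_2(a)$, which neither table knows.

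### 3.1 Sketches for Two Tables

For $m=2$, the two tables have the same join attributes, and a short construction follows from Lemma 1.

**Sketch Construction.** Table $e$ keeps the $n$ pairs $(a,i)$ with the smallest values of $\Gamma_{a,i}/f_e(a)^2$. With each pair it stores $f_e(a)$ and an independently chosen uniform row with key $a$.

The *joined sketch* consists of the pairs kept by both tables, listed by increasing $\Gamma_{a,i}/(f_1(a)f_2(a))$. The two rows stored with a pair form a row of $J$.

Let $K$ be the set of common keys, and put $\alpha_e=\sum_{a\in K}f_e(a)^2/\|f_e\|_2^2\le1$.

**Theorem 1.** *Suppose that $|J|\ge\kappa\|f_1\|_2\|f_2\|_2$.*

*(a) If $f_1/f_2$ is constant on $K$, then, given its length, the joined sketch is a sequence of independent, exactly uniform rows of $J$. Its length is the minimum of two variables with distributions $\mathrm{Bin}(n,\alpha_1)$ and $\mathrm{Bin}(n,\alpha_2)$.*

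*(b) For arbitrary frequencies, return the first $s$ rows of the joined sketch, and fail if there are fewer. The total variation distance of the result from $s$ independent uniform rows is at most*
$$\frac{s(s+1)(\alpha_1+\alpha_2)}{2n\kappa^2}.$$

For unique keys, $\alpha_e=|K|/|\mathcal T_e|$ and part (a) is the with-replacement form of [22, Theorem 1]. Deleting repeated rows gives a uniform sample without replacement.

### 3.2 Sketches for Arbitrary Joins

In a general query, no table need see an entire join key, so we hash each attribute separately. Fix the query and the cover, and let
$$k=\max_e|V_e|,\qquad \sigma=\sum_e|V_e|,\qquad r_e=\frac{x_e}{1-x_e},\qquad c_0=\prod_v\frac1{2|E_v|}.$$
Choose a positive integer $D$ such that every $\ell_e:=D/r_e$ is an integer and is at least $4k$. These quantities, and all constants hidden by $O(\cdot)$, depend only on the query and the cover.

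The basic unit of the sketch is a *round* with parameters $s$, $\kappa$ and $\eta\in(0,1/2]$. Put
$$W=\Big(\frac{2^\sigma}{\kappa\eta}\Big)^{1/D},\qquad Z=\sum_{j=1}^kW^j,\qquad R=\frac{16s}{c_0\kappa},\qquad M=\lceil RZ\rceil.\tag{2}$$
A round consists of $M$ independent *trials*. For $u\ge0$, let $\beta(u)$ be the least integer $b\ge0$ with $u\le W^b$.

**Sketch Construction.** Table $e$ forms the distribution $p_e(a)\propto f_e(a)^{1/x_e}$ on its keys. For a key $a$ and an attribute $v\in V_e$, define
$$p_{e,v}(a)=\Pr_{A\sim p_e}\big[A_v=a_v\ \big|\ A_u=a_u\text{ for all }u\in V_e\text{ with }u<v\big].\tag{3}$$
In each trial, the shared randomness supplies a *level* $j\in\{1,\dots,k\}$, chosen with probability $W^j/Z$. It also supplies independent mean-one exponential values $h_v(b)$, one for each attribute $v$ and value $b$. Table $e$ keeps its key $a$ in this trial if
$$\sum_{v\in V_e}\beta\!\left(\frac{h_v(a_v)}{p_{e,v}(a)}\right)\le \ell_e-j.\tag{4}$$
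The record for a kept key contains:

- the trial number and an independently chosen uniform row with key $a$;
- the numbers $p_{e,v}(a)$ for $v\in V_e$;
- for each $v\in V_e$, a bit telling whether $a_v$ wins the race defined by $h_v$ and the conditional distribution of $A_v$ in (3).

If a table would store more than $C_eRW^{\ell_e}$ records in a round, it stores nothing for that round. The constant $C_e$ is fixed in Lemma 5.

**Good Join Keys.** For a join key $t$, write $p_{e,v}(t)$ for $p_{e,v}(t[e])$, and set
$$g_v(t)=\prod_{e\in E_v}p_{e,v}(t)^{x_e},\qquad \mu(t)=\prod_{v=1}^d g_v(t)=\frac{\prod_e f_e(t[e])}{B_x}.\tag{5}$$
The last equality holds because $\prod_{v\in V_e}p_{e,v}=p_e$. This telescoping identity underlies the samplers of [7, 17].

To sample with probabilities proportional to $\mu$, we would like to choose attribute $v$ with probability about $g_v$. Table $e$ knows only $p_{e,v}$. We measure how far it underestimates $g_v$ by
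$$y_{e,v}(t)=\log_W\max\Big\{1,\frac{g_v(t)}{p_{e,v}(t)}\Big\},\qquad Y_e(t)=\sum_{v\in V_e}y_{e,v}(t).$$
We call $t$ *good* if $\sum_eY_e(t)/\ell_e<1$. Let $G\subseteq J$ be the set of rows with good join keys. This set does not depend on the hash values.

The next two lemmas are the core of the analysis.

**Lemma 2.** *If the density is at least $\kappa$, then $|G|\ge(1-\eta)|J|$.*

**Lemma 3.** *For each good $t$, one can compute from the numbers $p_{e,v}(t)$ a level $j(t)\in\{1,\dots,k\}$ and thresholds $0<\theta_v(t)\le g_v(t)$ such that*
$$\prod_v\theta_v(t)=\mu(t)W^{-j(t)}\qquad\text{and}\qquad\sum_{v\in V_e}\beta\!\left(\frac{\theta_v(t)}{p_{e,v}(t)}\right)\le\ell_e-j(t)\ \text{ for every }e.$$

Thus, if a trial has level $j(t)$ and $h_v(t_v)\le\theta_v(t)$ for all $v$, every table keeps its part of $t$. The factor $W^{-j(t)}$ lost in the thresholds is offset by the probability $W^{j(t)}/Z$ of that level.

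**Recovering a Sample.** Let $q_v(t)=\max_{e\in E_v}p_{e,v}(t)$, and let $\lambda_v(t)$ be the first table that attains this maximum. Since $x$ is a cover and $q_v(t)\le1$, we have $g_v(t)\le q_v(t)$. For good $t$, define
$$z_v(t)=-q_v(t)\ln\Big(1-\frac{\theta_v(t)}{2q_v(t)}\Big).\tag{6}$$

In each trial, the decoder draws independent uniform *leaders* $\lambda_v\in E_v$. Drawing a leader and requiring it to attain the maximum is the degree-based rejection idea of Kim et al. [17]. The decoder joins the records of the trial and *accepts* a resulting join key $t$ if:

1. $t$ is good, the trial has level $j(t)$, and $\lambda_v=\lambda_v(t)$ for every $v$;
2. for every $v$, the value $t_v$ wins its race in table $\lambda_v(t)$, and $h_v(t_v)\le z_v(t)$.

Both conditions can be checked from the records and the shared randomness. At most one join key is accepted (Lemma 4), and the rows stored for it form the output of the trial. The round returns the outputs of its first $s$ successful trials. It *fails* if there are fewer than $s$.

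**Proposition 1.** *A round stores $O\big((s/\kappa)(\kappa\eta)^{1-1/x_e}\big)$ records from table $e$. If the density is at least $\kappa$, its output is within total variation distance $\eta$ of an experiment that fails with probability at most $1/4$ and otherwise returns $s$ independent uniform rows of $G$.*

The full sketch is a sequence of rounds of geometrically decreasing size, and the decoder uses the first round that does not fail. This gives our main result.

**Theorem 2.** *For every query and cover $x$ there is a constant $C$ with the following property. For all integers $s\ge1$ and all $\kappa\in(0,1]$ and $\delta\in(0,1)$, there is an $(s,\delta,\kappa)$-sampler in which the sketch of each table $e$ always contains at most*
$$C\,\delta\Big(\frac{s}{\kappa\delta}\Big)^{1/x_e}$$
*records.*

### 3.3 Optimality

The lower bound allows a sketch to be any string in a prefix-free binary code. It need not consist of rows.

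**Theorem 3.** *Fix a query, a cover $x$ and a table $e$ whose rows carry a payload of $w\ge1$ bits. Let $s\ge1$, $0<\kappa\le2^{-m}$ and $0<\delta\le1/16$. For every $(s,\delta,\kappa)$-sampler, there is a database of density at least $\kappa$ on which the sketch of table $e$ has expected length at least*
$$\frac{w\,\delta}{4}\Big(\frac{s}{2^{m+4}\kappa\delta}\Big)^{1/x_e}$$
*bits. This holds even if the decoder receives all the other tables in full.*

### 3.4 Discussion

**The Price of General Joins.** With two tables, unique keys and constant overlap, $O(s)$ records give about $s$ exactly uniform rows. Theorem 3 shows that both features are lost when keys may repeat, even at constant density. For $x\equiv1/2$, the sketches must grow quadratically in $s$. The lower bound also diverges as $\delta\to0$, so exact uniformity is impossible with a bounded number of bits.

The theorems further show that there is no trade-off among the tables. One sampler meets all $m$ lower bounds at once.

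**Records and Bits.** Suppose that every $1/x_e$ is an integer, as for $x\equiv1/2$, and that the tables have at most $N$ rows. The probabilities in (3) are then ratios of $O(\log N)$-bit integers. A record therefore takes $O(\log(Ns/(\kappa\delta)))$ bits in addition to its row. When the payload is at least as long as the key and this logarithm, Theorems 2 and 3 agree up to a constant factor in bits.

**Unknown Queries.** For $x\equiv1/2$, the sketches can be built before the query is known. The proofs use $k$ and $\sigma$ only as upper bounds, and they remain valid if $R$ is increased. Fix an order on attribute names and a bound on the query size. One sketch for each table and choice of its join columns then serves every query of that size over distinct tables.

**Limitations.** The bounds are useful when the join is reasonably dense. For sparse joins they can exceed the table sizes, which by Theorem 3 is unavoidable in the worst case. Unlike the two-table sketch, the general construction takes a lower bound $\kappa$ as input. Its constants grow at least exponentially with the query size, and it tests every key in a number of trials polynomial in $s/(\kappa\delta)$. We make no claim about its practical running time.

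## 4 Confidence Interval Bounds

Suppose a confidence interval has coverage $1-\alpha$ on $s$ independent uniform rows. It then has coverage at least $1-\alpha-\delta$ on the output of an $(s,\delta,\kappa)$-sampler. This applies to intervals for Pearson's coefficient, for rank correlations, or for any other statistic.

For bounded statistics, Proposition 1 gives smaller sketches. We illustrate this with Kendall's coefficient
$$\tau=\mathbb E\,\mathrm{sign}\big((X-X')(Y-Y')\big),$$
where $(X,Y)$ and $(X',Y')$ are the values of two numerical columns in two independent uniform rows of $J$.

**Corollary 1.** *Let $\epsilon,\alpha\in(0,1/2)$. On joins of density at least $\kappa$, sketches with $O\big(\epsilon^{-1-1/x_e}\kappa^{-1/x_e}\log(1/\alpha)\big)$ records from table $e$ give an estimate $\hat\tau$ with $\Pr[|\hat\tau-\tau|\le\epsilon]\ge1-\alpha$.*

*Proof.* Run a round with $\eta=\epsilon/16$ and $s=2\lceil32/\epsilon^2\rceil$, and average the sign over $s/2$ disjoint pairs of rows. Return $0$ if the round fails.

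By Lemma 2, replacing $J$ by $G$ changes the distribution of a pair by at most $2\eta$ in total variation. It therefore changes $\tau$ by at most $4\eta=\epsilon/4$. On independent uniform rows of $G$, Chebyshev's inequality bounds the probability of a further error above $3\epsilon/4$ by $1/18$.

By Proposition 1, the round thus errs by more than $\epsilon$ with probability at most $1/4+1/18+\eta<3/8$. By Hoeffding's inequality, the median of $\lceil32\ln(1/\alpha)\rceil$ independent rounds errs with probability at most $\alpha$. ∎

We do not claim that the dependence on $\epsilon$ in this corollary is optimal.

## 5 Related Work

**Sketches for Dataset Search.** Our starting point is the uniform sampling theorem of Santos et al. [22]. Bessa et al. [4] and Daliri et al. [8] later used coordinated weighted sampling to estimate inner products, and [8] applies this to correlations after a join. Theorem 1 uses their choice of squared weights. Its factor $(\alpha_1+\alpha_2)/\kappa^2$ also governs the relative variance bound for the estimator of [8]. These methods estimate sums, as do linear sketches for two-way joins [2] and for general, including cyclic, joins [13]. When only a sum is needed, they can be smaller than a sketch that returns independent rows.

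**Joins of Offline Samples.** Chaudhuri et al. [5] and Acharya et al. [1] identified the obstacles to sampling a join from uniform samples of its inputs. Their remedies use statistics from another table or a precomputed foreign-key join. Correlated and two-level sampling [23, 6] and the schemes of Huang et al. [14] allow repeated keys. However, the rows they return are dependent, and their guarantees concern the variance of aggregates. Hashing attributes separately, at rates that may differ, is also used for counting subgraphs [15, 16].

**Sampling with Indexes.** Zhao et al. [24] give a framework for sampling multi-way joins with access to the tables, and Liu et al. [20] study subset sampling over acyclic joins. For cyclic joins, Chen and Yi [7] introduced sampling by telescoping AGM bounds. Kim et al. [17] and Deng et al. [9] then reached $\tilde O(\mathrm{AGM}/|J|)$ time per sample, using indexes over the full tables. We take the identity (5) and the leader rule from [7, 17]. What we add is the nonadaptive retention rule (4) and its analysis, which replace the indexes by sketches of optimal size.

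**Shared Randomness and Communication.** Theorem 1 is a direct application of the Poisson matching lemma [19]. Esfandiari et al. [10] use shared exponential variables to sample in one round from a sum of distributed vectors, whereas a join calls for a product. A recent compression result [25] contains a sampler for the geometric mean of two distributions, in which the two parties communicate with each other. Pagh et al. [21] prove lower bounds for estimating intersection sizes from summaries. Our lower bound adapts the standard information argument for the index problem [18] to a decoder that usually abstains.

## 6 Conclusion

Uniform join sampling from separately built sketches extends from two tables with unique keys to arbitrary natural joins. For a fixed query and cover, the optimal size for table $e$ is $\Theta(\delta(s/(\kappa\delta))^{1/x_e})$ rows. Our results leave open whether the general sketches can be built in near-linear time and whether limited independence suffices for their hash functions. They also do not treat covers in which some weights equal $0$ or $1$.

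## A Appendix

### A.1 Proof of Theorem 1

Let $P(a)=f_1(a)f_2(a)/|J|$ and $Q_e(a)=f_e(a)^2/\|f_e\|_2^2$. Table $e$ keeps the first $n$ pairs in the $Q_e$-order. We may imagine that it attaches a random row to every one of its pairs, whether kept or not.

Call the $P$-order, with the attached rows, the *ideal list*. By Lemma 1, its entries are independent. Each entry equals a given row of $J$ with key $a$ with probability $P(a)/(f_1(a)f_2(a))=1/|J|$. The joined sketch is a sublist of the ideal list, in the same order.

(a) Here $P/Q_e$ is constant on $K$. For $a\in K$, the value $\Gamma_{a,i}/Q_e(a)$ is therefore a fixed multiple of $\Gamma_{a,i}/P(a)$, and each table keeps a prefix of the ideal list.

The lengths of the two prefixes are determined by the sorted values $\Gamma_{a,i}/P(a)$ and by the processes of the keys outside $K$. By Lemma 1, the lengths are jointly independent of the rows in the ideal list. The joined sketch is the shorter prefix.

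The length of the prefix kept by table $e$ is the number of keys in $K$ among $n$ independent draws from $Q_e$. It has distribution $\mathrm{Bin}(n,\alpha_e)$.

(b) If both tables keep the first $s$ entries of the ideal list, these entries are the output. By Lemma 1 and a union bound, the opposite event has probability at most
$$\sum_{e=1}^2\sum_{j=1}^s\frac jn\sum_{a\in K}\frac{P(a)^2}{Q_e(a)}=\frac{s(s+1)}{2n}\cdot\frac{\|f_1\|_2^2\|f_2\|_2^2}{|J|^2}\,(\alpha_1+\alpha_2).$$
The claim follows from $|J|\ge\kappa\|f_1\|_2\|f_2\|_2$. ∎

### A.2 Proof of Lemma 2

For a join key $t$, let
$$\Phi_v(t)=g_v(t)\prod_{e\in E_v}\max\Big\{1,\frac{g_v(t)}{p_{e,v}(t)}\Big\}^{r_e}.$$
By (3), $\Phi_v(t)$ depends only on $t_1,\dots,t_v$. We claim that
$$\sum_t\prod_{v=1}^d\Phi_v(t)\le2^\sigma,\tag{7}$$
where the sum is over all join keys.

Fix a prefix $(t_1,\dots,t_{v-1})$ of a join key. Let $b$ range over the values for which $(t_1,\dots,t_{v-1},b)$ is also such a prefix. For $e\in E_v$, let $\pi_e(b)$ be the corresponding value of $p_{e,v}$. Then $\pi_e(b)>0$ and $\sum_b\pi_e(b)\le1$.

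For $S\subseteq E_v$, write $r_S=\sum_{e\in S}r_e$. Using $\max\{1,u\}^r\le1+u^r$ and expanding the product gives
$$\Phi_v\le\sum_{S\subseteq E_v}\ \prod_{e\in E_v}\pi_e(b)^{\gamma_{e,S}},\qquad \gamma_{e,S}=(1+r_S)x_e-r_e\mathbf 1[e\in S].$$
All exponents are nonnegative, because for $e\in S$ we have $(1+r_S)x_e\ge(1+r_e)x_e=r_e$. Since $x$ is a cover, their sum satisfies
$$\gamma_S:=\sum_{e\in E_v}\gamma_{e,S}\ge(1+r_S)-r_S=1.$$
As $\pi_e(b)\le1$, the weighted inequality of arithmetic and geometric means gives
$$\sum_b\prod_{e\in E_v}\pi_e(b)^{\gamma_{e,S}}\le\sum_b\prod_{e\in E_v}\pi_e(b)^{\gamma_{e,S}/\gamma_S}\le\sum_{e\in E_v}\frac{\gamma_{e,S}}{\gamma_S}\sum_b\pi_e(b)\le1.$$
Hence $\sum_b\Phi_v\le2^{|E_v|}$ for every prefix. Summing over $t_d$, then over $t_{d-1}$, and so on proves (7), since $\sum_v|E_v|=\sigma$.

Because $r_e=D/\ell_e$, we have
$$\prod_v\Phi_v(t)=\mu(t)\,W^{D\sum_eY_e(t)/\ell_e}.$$
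This is at least $\mu(t)W^D$ when $t$ is not good. By (2), (5) and (7),
$$\frac{|J\setminus G|}{B_x}=\sum_{t\text{ not good}}\mu(t)\le2^\sigma W^{-D}=\kappa\eta\le\eta\,\frac{|J|}{B_x}.\qquad∎$$

### A.3 Proof of Lemma 3

We omit the argument $t$. Let $e^*$ be the first table that maximizes $Y_e/\ell_e$. Since $t$ is good, $Y_{e^*}<\ell_{e^*}$, and $Y_e\le\ell_e/2$ for every $e\ne e^*$. Set
$$F=\sum_{v\in V_{e^*}}\lfloor y_{e^*,v}\rfloor,\qquad j=\min\{k,\ \ell_{e^*}-F\}.$$
The integer $F$ is smaller than the integer $\ell_{e^*}$, so $1\le j\le k$.

For $v\in V_{e^*}$, let $\varphi_v$ be the fractional part of $y_{e^*,v}$. For all other $v$, let $\varphi_v=0$. Then $\sum_v\varphi_v=Y_{e^*}-F$. This sum is at most $k$ and at most $\ell_{e^*}-F$, so it is at most $j$. Increase $\varphi_1$ until the sum equals $j$, and put
$$\theta_v=g_vW^{-\varphi_v}.$$
Then $0<\theta_v\le g_v$ and $\prod_v\theta_v=\mu W^{-j}$.

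For $v\in V_{e^*}$, we have $\theta_v/p_{e^*,v}\le W^{y_{e^*,v}-\varphi_v}\le W^{\lfloor y_{e^*,v}\rfloor}$. The required sum for table $e^*$ is thus at most $F\le\ell_{e^*}-j$.

For $e\ne e^*$, we have $\beta(\theta_v/p_{e,v})\le y_{e,v}+1$. Since $\ell_e\ge4k$, the required sum is at most
$$Y_e+k\le\ell_e/2+k\le\ell_e-k\le\ell_e-j.\qquad∎$$

### A.4 Proof of Proposition 1

We first analyze an *uncapped* round, in which each table stores every key that satisfies (4).

**Lemma 4.** *Almost surely, an uncapped trial accepts at most one join key. It outputs each row of $G$ with probability exactly $c_0/(ZB_x)$, and it outputs no other row.*

*Proof.* Suppose that distinct join keys $t$ and $t'$ are accepted, and let $v$ be the first attribute on which they differ. They have the same leader $\lambda_v$ and agree on all earlier attributes. Thus $t_v$ and $t'_v$ win the same race, which has probability zero.

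Now fix a good join key $t$. Conditions 1 and 2 of the decoder are well defined whether or not the tables keep $t$. We check that they force every table to keep it.

Since $\theta_v\le g_v\le q_v$ and $-\ln(1-u/2)\le u$ for $u\in[0,1]$, equation (6) gives $z_v\le\theta_v$. Under the two conditions, the level is $j(t)$ and $h_v(t_v)\le\theta_v$ for every $v$. By Lemma 3 and the monotonicity of $\beta$, every $t[e]$ then satisfies (4). Hence $t$ is accepted exactly when the two conditions hold.

Condition 1 has probability $(W^{j(t)}/Z)\prod_v|E_v|^{-1}$ and is independent of the hash values. Since $t$ is fixed, the part of condition 2 that concerns attribute $v$ depends only on $h_v$. By (1) and (6), it has probability $q_v(1-e^{-z_v/q_v})=\theta_v/2$. By independence and Lemma 3,
$$\Pr[t\text{ is accepted}]=\frac{W^{j(t)}}{Z}\prod_v\frac{\theta_v}{2|E_v|}=\frac{c_0\,\mu(t)}{Z}.$$
The stored rows are chosen independently and uniformly. Dividing by $\prod_ef_e(t[e])$ and using (5) proves the lemma. ∎

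**Lemma 5.** *There is a constant $C_e$ such that, in an uncapped round, table $e$ stores more than $C_eRW^{\ell_e}$ records with probability at most $W^{-D}$.*

*Proof.* Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We first note a standard estimate. Let $U$ be a sum of independent indicators with mean at most $\nu$. Expanding one factor of $U^p$ gives $\mathbb EU^p\le\nu\,\mathbb E(1+U)^{p-1}$. By induction and Minkowski's inequality,
$$\|U\|_p\le\nu+p\quad\text{for all integers }p\ge1.\tag{8}$$

Write $\ell=\ell_e$, and condition on a trial having level $j$. For each kept key $a$, there are nonnegative integers $(b_v)_{v\in V_e}$ with sum $\ell-j$ such that
$$h_v(a_v)\le W^{b_v}p_{e,v}(a)\quad\text{for all }v\in V_e.\tag{9}$$
There are at most $(\ell+1)^k$ such vectors.

Fix one of them and reveal the functions $h_v$, $v\in V_e$, in increasing order of $v$. Say that a prefix of a key *survives* if it satisfies (9) on its own attributes. Given the earlier hash functions, the number of surviving extensions of a surviving prefix by attribute $v$ is a sum of independent indicators. Its mean is at most $W^{b_v}$, because $\Pr[h_v(b)\le z]\le z$ and the conditional probabilities in (3) sum to one.

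By (8) and $W^{b_v}\ge1$, this number has conditional $p$-norm at most $(p+1)W^{b_v}$. By the conditional Minkowski inequality, attribute $v$ multiplies the $p$-norm of the number of surviving prefixes by at most this factor. This step does not require different prefixes to be independent.

Let $X$ be the number of keys kept in one trial. Summing over the vectors $(b_v)$, we obtain, for integers $1\le p\le2D$,
$$\mathbb E[X^p\mid j]\le\big(HW^{\ell-j}\big)^p,\qquad H=\big((\ell+1)(2D+1)\big)^k.$$
Put $n=RW^\ell$. Since $M\le2RZ$, $R\ge1$ and every level is at least one,
$$M\,\mathbb EX^p\le2RH^pW^{\ell p}\sum_{j=1}^kW^{j(1-p)}\le2kH^p\,n^p\,W^{1-p}.\tag{10}$$

The total number $T$ of records is a sum of $M$ independent copies of $X$. By (10) with $p=1$, we have $\mathbb ET\le2kHn$.

Rosenthal's inequality [26] states that, for $p\ge2$ and independent centered variables $\xi_i$,
$$\mathbb E\Big|\sum_i\xi_i\Big|^p\le K_p\Big[\Big(\sum_i\mathbb E\xi_i^2\Big)^{p/2}+\sum_i\mathbb E|\xi_i|^p\Big],$$
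where $K_p$ depends only on $p$. Apply it with $p=2D$. Using $\mathbb E|X-\mathbb EX|^p\le2^p\,\mathbb EX^p$ and (10) for the exponents $2$ and $2D$, we get
$$\mathbb E|T-\mathbb ET|^{2D}=O\big(n^{2D}(W^{-D}+W^{1-2D})\big).$$
The right side is at most $(C'n)^{2D}W^{-D}$ for a constant $C'$. Markov's inequality proves the lemma with $C_e=2kH+C'$. ∎

We can now prove the proposition. Since $\ell_e/D=1/x_e-1$, the cap on table $e$ is
$$C_eRW^{\ell_e}=O\big((s/\kappa)(\kappa\eta)^{1-1/x_e}\big).$$
By Lemma 5, the capped and uncapped rounds differ with probability at most $mW^{-D}\le\eta$. Here we used $m\le2^\sigma$.

In the uncapped round, the trials are independent. By Lemma 4, given the set of successful trials, their outputs are independent and uniform on $G$. By Lemmas 2 and 4, the number of successes is binomial with mean
$$\nu=\frac{Mc_0|G|}{ZB_x}\ge Rc_0(1-\eta)\kappa\ge8s.$$
By Chebyshev's inequality, there are fewer than $s$ successes with probability at most $\nu/(\nu-s)^2\le8/49<1/4$. The uncapped round is therefore the experiment described in the proposition. ∎

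### A.5 Proof of Theorem 2

Let $L=\lfloor\log_2(4/\delta)\rfloor$. For $i=0,\dots,L$, put $\delta_i=2^i\delta/8\le1/2$ and build an independent round with $\eta=\delta_i/s$. Each record also stores its round number. The decoder returns the output of the first round that does not fail, and an arbitrary output if all rounds fail.

**Size.** By Proposition 1, the number of records from table $e$ is
$$O\Big(\Big(\frac s\kappa\Big)^{1/x_e}\sum_{i=0}^L\delta_i^{\,1-1/x_e}\Big)=O\Big(\delta\Big(\frac{s}{\kappa\delta}\Big)^{1/x_e}\Big).$$
The sum is a decreasing geometric series because $x_e<1$.

**Accuracy.** By Lemma 2, the distance between $s$ independent uniform rows of $G$ and $s$ independent uniform rows of $J$ is at most $s\eta$. By Proposition 1, round $i$ is therefore within distance $2\delta_i$ of an *ideal round*. An ideal round fails with probability at most $1/4$ and otherwise returns $s$ independent uniform rows of $J$.

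Couple each round with its ideal round so that they differ with probability at most $2\delta_i$, independently for different $i$. Apply the decoder to both sequences. Its two outputs can differ only if, for some $i$, the ideal rounds before $i$ all fail and round $i$ differs from its ideal round. This has probability at most
$$\sum_{i\ge0}4^{-i}\cdot2\delta_i=\delta/2.$$
On the ideal sequence, the decoder returns $s$ independent uniform rows unless all rounds fail. That has probability at most $4^{-(L+1)}\le(\delta/4)^2\le\delta/2$. The total variation distance is thus at most $\delta$. ∎

### A.6 Proof of Theorem 3

**The Databases.** Put
$$A=\Big\lfloor\frac{s}{8\delta}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac{A}{2^m\kappa}\Big)^{1/x_e}\Big\rfloor.$$
The arguments of both floors are at least one, so
$$A\ge\frac{s}{16\delta},\qquad N\ge\frac12\Big(\frac{s}{2^{m+4}\kappa\delta}\Big)^{1/x_e}.\tag{11}$$

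For $\zeta=(\zeta_1,\dots,\zeta_N)\in(\{0,1\}^w)^N$ and $i\in\{1,\dots,N\}$, define a database as follows.

- Table $e$ has $A$ rows with key $(0,\dots,0)$ and a fixed payload. For each $u=1,\dots,N$, it also has one row with key $(u,\dots,u)$ and payload $\zeta_u$.
- Every other table has two rows with fixed payloads, and their keys are $(0,\dots,0)$ and $(i,\dots,i)$.

Table $e$ depends only on $\zeta$, and the other tables depend only on $i$.

Since the query is connected, all coordinates of a join key are equal. Hence $J$ consists of $A$ rows with join key zero and one *special* row, which contains $\zeta_i$. Moreover,
$$\kappa B_x\le\kappa\,2^{m-1}\big(A^{1/x_e}+N\big)^{x_e}\le\kappa\,2^{m-1}\big(A+N^{x_e}\big)\le\frac A2+\frac A2<|J|.$$
Every database in the family therefore has density at least $\kappa$.

**Information in One Output.** A sequence of $s$ independent uniform rows contains the special row with probability
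$$1-(1+1/A)^{-s}\ge\frac{s}{A+s}\ge4\delta.$$
Let $\hat\zeta_i$ be the payload from table $e$ in the first output row with a nonzero join key. Set $\hat\zeta_i=\bot$ if there is no such row. On truly uniform rows, $\hat\zeta_i$ is always $\zeta_i$ or $\bot$. The guarantee of the sampler thus gives, for every $\zeta$,
$$\Pr[\hat\zeta_i=\zeta_i]\ge3\delta,\qquad\Pr[\hat\zeta_i\notin\{\zeta_i,\bot\}]\le\delta.$$

Now choose $\zeta$ uniformly at random. The event $\hat\zeta_i\ne\bot$ has probability at least $3\delta$. Given this event, $\hat\zeta_i$ is wrong with probability at most $1/4$. Let $H_2$ be the binary entropy function. Fano's inequality gives
$$H(\zeta_i\mid\hat\zeta_i,\ \hat\zeta_i\ne\bot)\le H_2(1/4)+\tfrac14\log_2(2^w-1)\le\tfrac56w.$$
The last inequality follows from $H_2(1/4)<0.82$, treating $w=1$ and $w\ge2$ separately. Since $H(\zeta_i)=w$ and $H(\zeta_i\mid\hat\zeta_i=\bot)\le w$,
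$$I(\zeta_i;\hat\zeta_i)\ge3\delta\cdot\frac w6=\frac{\delta w}2.$$

**Information in the Sketch.** Let $\omega$ be all the randomness of the sampler, shared and private, and let $S$ be the sketch of table $e$. Then $\omega$ is independent of $\zeta$, and $S$ does not depend on $i$. For each fixed $i$, the other tables are fixed, so $\hat\zeta_i$ is a function of $(S,\omega)$. This remains true if the decoder sees those tables in full.

Using the prefix-free encoding, the independence of the $\zeta_i$, and the data processing inequality, we obtain
$$\mathbb E|S|\ge H(S\mid\omega)\ge I(\zeta;S,\omega)\ge\sum_{i=1}^NI(\zeta_i;S,\omega)\ge\sum_{i=1}^NI(\zeta_i;\hat\zeta_i)\ge\frac{N\delta w}{2}.$$
Some fixed $\zeta$ attains at least this expected length. Substituting (11) completes the proof. ∎
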